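# Order-optimal communication for estimating Q covariance matrix eigenvectors in a K-node Gaussian sensor network

Claude

*Autonomous unpublished manuscript*

***Abstract*—Each of $K$ nodes observes $d$ of the $M=Kd$ entries of a stream of i.i.d. real Gaussian vectors. The nodes must estimate the span of the $Q$ principal eigenvectors of the network-wide covariance matrix, with mean squared sine error $\epsilon\le 1/2$. This matrix has norm at most 2 and eigengap at least $\gamma$, where $\gamma\le1/100$. For large $d$, $Q\le d^{1/3}$, and $K$, $1/\gamma$, $1/\epsilon$ polynomially bounded in $d$, we show that the minimax broadcast budget per node is**

$$\Theta\left(\frac{QM}{\gamma^2}\left(\ln d+\frac1\epsilon\right)\right)\ \text{bits}.$$

**The lower bound allows arbitrary encoders, unlimited interaction and arbitrarily many observations. It is attained by adaptive linear compress-and-fuse with $O(Q)$ bits per node and per observation. If also $K\le d^{1/3}$, the minimax total traffic is of order $K$ times this budget. Without interaction the budget is $\Theta(dM/(\gamma^2\epsilon))$, which is the cost of sending quantized raw signals. The proof combines a transport inequality for correlated Gaussians with a log-determinant potential.**

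***Index Terms*—Wireless sensor networks, distributed PCA, communication complexity, minimax lower bounds**

## I. Introduction

### A. Context and contribution

When the nodes of a sensor network observe different entries of a random vector, its covariance eigenvectors depend on correlations that no single node can measure. Bertrand and Moonen [1] introduced the DACMEE algorithm for this setting. Every node replaces its $d$ sensor signals by $Q$ linear combinations, and the combining weights are adapted over time. The same compress-and-fuse principle underlies the later distributed adaptive signal fusion (DASF) framework [2].

The purpose of these algorithms is to save communication, and per observation they save a factor $d/Q$. However, they need many iterations, and their convergence analysis assumes exact statistics. It therefore does not tell us how many bits the task requires. Nor does it tell us whether nonlinear encoders could do much better, or whether iterating is necessary.

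We answer these questions up to constant factors, for Gaussian signals in the parameter range of Assumption A below. Put

$$\mathcal B=\frac{QM}{\gamma^2}\left(\ln d+\frac1\epsilon\right).\tag{1}$$

1. Every protocol needs a per-node budget of order $\mathcal B$. For $K\le d^{1/3}$, it needs a total of order $K\mathcal B$, however the load is divided (Theorem IV.1).
2. In a fully-connected network, a quantized compress-and-fuse iteration attains this budget for all covariance matrices with the given norm bound and eigengap (Theorem III.1).
3. With $r\le\ln d$ rounds, the budget is at least of order $(QM/\gamma^2)\,r\,(d/(Q\epsilon))^{1/r}$. For $r=1$, sending the quantized raw signals attains this bound (Theorems IV.2 and III.1).

The main difficulty is to prove that the factors $K$, $Q$ and $\ln d$ multiply. One might hope to pay the logarithmic start-up cost only once and then reuse it for the other eigenvectors, or to let a few nodes do the work for all. Theorem IV.1 rules out both in its stated range. The protocol in item 2 uses the data flow of [1] with a different update rule. We make no optimality claim for the DACMEE update itself.

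### B. Relation to prior work

Besides [1], [2], algorithms for this partition of the data include gossip-based subspace tracking [3] and distributed orthogonal iteration [4]. Optimal communication bounds are known for low-rank approximation of a fixed data matrix in Frobenius norm [5], which is a different task from estimating population eigenvectors.

The closest lower bounds concern correlation estimation. Hadar, Liu, Polyanskiy and Shayevitz [6] settled the case of one scalar correlation between two parties, where interaction does not help to first order. Sahasranand and Tyagi [7] studied testing for correlation between a vector and a scalar. Rahmani, Yassaee and Aref [8] obtained nearly tight bounds for estimating the *entire* covariance matrix without interaction, and for the entire cross-covariance of two interacting parties. Tan and Han [9] considered sparse cross-covariances. A lower bound for the entire matrix does not apply to the easier task of estimating a few eigenvectors. Indeed, for two nodes of equal size the interactive cost in [8] is quadratic in $d$, whereas (1) is nearly linear in $d$ for fixed $Q$.

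Our proofs borrow several ideas.

- Comparing the correlations $+\rho$ and $-\rho$ on a product set is due to Chakrabarti and Regev [10]. Lemma IV.3 is a many-party, direction-dependent inequality of this kind.
- A determinant potential, controlled over a net of latent directions, was used by Simchowitz, El Alaoui and Recht [11] to bound the number of matrix-vector queries in PCA. Here the messages are arbitrary functions of the data, so there are no query vectors. We replace them by a matrix built from the Föllmer drift [12].
- Treating a protocol as a martingale in Gaussian space appears in [13].
- The upper bound is a quantized noisy power method [14]. Its analysis uses Schatten-norm smoothness, as does [15].

### C. Paper outline

Section II defines the problem and the information matrix of a density. Section III presents the protocol, and Section IV the lower bounds. Section V concludes. The longer proofs are in the Appendix.

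## II. Preliminaries

### A. Problem statement

Let $y[1],\dots,y[n]$ be i.i.d. $N(0,R)$ vectors in $\mathbb R^M$, with $M=Kd$. Node $k$ observes the $k$-th block $y_k[t]\in\mathbb R^d$ of each vector. These blocks are the columns of $Y_k\in\mathbb R^{d\times n}$. The matrix $R$ is unknown, and its eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ satisfy

$$\lambda_1\le2,\qquad\lambda_Q-\lambda_{Q+1}\ge\gamma.\tag{2}$$

The columns of $\hat X\in\mathbb R^{M\times Q}$ are orthonormal principal eigenvectors, and $\hat X_\perp$ contains the remaining eigenvectors.

A *protocol* chooses any finite $n$ and proceeds in rounds. In each round, the past transcript determines how many bits each node broadcasts, possibly none. The message of node $k$ is any measurable function of $Y_k$, the earlier rounds, and public or private randomness. This includes protocols that send one bit at a time in an adaptive order. We write $B$ for the largest number of bits that any one node can send, and $B_{\rm tot}$ for the largest possible total. Thus $B\le B_{\rm tot}\le KB$.

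At the end, node $k$ computes $X_k\in\mathbb R^{d\times Q}$ from $Y_k$ and the transcript. Let $X$ stack these blocks, and let $P_X$ be the orthogonal projector onto its range. The protocol is *admissible* if, for every $R$ satisfying (2),

$$\Pr\left(\tfrac1Q\|(I-P_X)\hat X\|_F^2\le\epsilon\right)\ge\tfrac34.\tag{3}$$

**Assumption A.** For a fixed exponent $a\ge1$,

$$K\ge2,\quad Q\le d^{1/3},\quad\gamma\le\tfrac1{100},\quad\epsilon\le\tfrac12,\quad\max\{K,1/\gamma,1/\epsilon\}\le d^a,$$

and $d$ exceeds a threshold that depends only on $a$.

This assumption holds throughout. The positive constants $c,C$ depend only on $a$ and may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\preceq$ for the semidefinite order.

### B. The information matrix of a density

Let $G\in\mathbb R^{d\times n}$ be standard Gaussian, and let $f$ be a bounded probability density with respect to its law. With $f_t(z)=\mathbb Ef(z+\sqrt{1-t}\,G)$, define

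$$A(f)=\mathbb E[Gf(G)],\qquad J(f)=\int_0^1\mathbb E\left[\frac{\nabla f_t\,\nabla f_t^T}{f_t}(\sqrt t\,G)\right]dt\in\mathbb R^{d\times d}.$$

We use the following theorem of Föllmer (see [12]). If Wiener measure is reweighted by $f$ evaluated at time 1, the path becomes a Brownian motion plus the drift $\nabla\ln f_t$, and the expected energy of this drift is $2\,\mathbb E[f(G)\ln f(G)]$. The matrix $J(f)$ is the integrated second moment of the drift. It has three properties.

- **(J1)** $\operatorname{tr}J(f)=2\,\mathbb E[f(G)\ln f(G)]\le2\ln\sup f$.
- **(J2)** There is a pair $(G,S)$, with $G$ standard Gaussian, such that $G+S$ has density $f$ and $\mathbb E[SS^T]\preceq J(f)$. In particular, $\mathbb ES=A(f)$ and $A(f)A(f)^T\preceq J(f)$.
- **(J3)** The map $f\mapsto J(f)$ is convex in the semidefinite order.

For (J2), take $S$ to be the integral of the drift and apply Jensen's inequality. Property (J3) follows from the joint convexity of $(V,p)\mapsto VV^T/p$.

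## III. A compress-and-fuse protocol

### A. Algorithm description

The protocol applies subspace iteration to $I+R$, with fresh observations in each iteration. Each node rounds its fused signals with a step adapted to the size of its own filter. This keeps both the per-node bit rate and the network-wide rounding noise bounded as $K$ grows. A first stage with $36Q$ columns avoids the poor conditioning of a random start with exactly $Q$ columns.

Let $C_0,C_1$ be sufficiently large constants. Given $\tau_0$, put

$$g=\frac\gamma3,\qquad\tau_i=\tau_0\left(1-\frac g2\right)^i,\qquad N_i=\left\lceil\frac{C_0}{g}\left(M+\frac M{\tau_i^2}+Q\tau_0\tau_i\ln M\right)\right\rceil.\tag{4}$$

**TABLE I. Quantized compress-and-fuse in a fully-connected network.**

> **Routine.** The inputs are $\tilde X\in\mathbb R^{M\times L}$, stored blockwise, and numbers $\tau_0,\tau_*$. For $i=0,1,\dots$:
>
> 1. Node $k$ rounds the entries of $\tilde X_k^T\tilde X_k$ to multiples of $1/(100KL)$ and broadcasts the result $D_k$. With $D=\sum_kD_k$, it sets $X_k=\tilde X_kD^{-1/2}$. All nodes compute $s_{kj}^2=(D^{-1/2}D_kD^{-1/2})_{jj}+1/K$. If $\tau_i\le\tau_*$, return $X$.
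> 2. For $N_i$ new observations, node $k$ computes $z_k=X_k^Ty_k$. It rounds entry $j$, independently and without bias, to one of the two adjacent multiples of $s_{kj}$. It broadcasts the resulting $\bar z_k$, coding each integer multiplier by a sign and a unary magnitude.
> 3. Node $k$ sets $\tilde X_k=X_k+N_i^{-1}\sum_ty_k[t]\,\bar z[t]^T$, where $\bar z=\sum_l\bar z_l$.
>
> **Stage 1.** Run the routine with $L=36Q$, i.i.d. $N(0,1/M)$ entries in $\tilde X$, $\tau_0=3\sqrt{M/Q}$ and $\tau_*=1/2$.
>
> **Stage 2.** Multiply the result by a public, uniformly random $36Q\times Q$ matrix with orthonormal columns. Run the routine with $L=Q$, $\tau_0=C_1Q$ and $\tau_*=\sqrt\epsilon/2$.
>
> Each message in iteration $i$ is allotted $CLN_i$ bits. An overflow counts as a failure.

### B. Cost analysis

**Theorem III.1.** *Under Assumption A, the protocol of Table I is admissible. It uses at most $C\gamma^{-1}\ln d$ rounds and $C\mathcal B/Q$ observations, and it has $B\le C\mathcal B$. There is also an admissible one-round protocol with $B\le CdM/(\gamma^2\epsilon)$.*

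*Proof:* See Appendix VI-A. ∎

**Remark I) Tree topologies:** On a tree, use the common step $s_{kj}=\sqrt{2/K}$ and forward partial sums of the integers and of the $D_k$, following the data flow of [1]. The error analysis is unchanged, since it uses only $\sum_ks_{kj}^2=2$. The partial sums of the rounded signals are integers with sub-Gaussian norm $O(\sqrt K)$. A binary prefix code therefore gives $O(\mathcal B\ln K)$ bits per link.

## IV. Lower bounds for arbitrary protocols

### A. Main results

**Theorem IV.1.** *Under Assumption A, every admissible protocol has $B\ge c\mathcal B$. If in addition $K\le d^{1/3}$ or $B\le\sqrt d\,QM/(\gamma^2\epsilon)$, then $B_{\rm tot}\ge cK\mathcal B$.*

**Theorem IV.2.** *Under Assumption A, every admissible protocol with at most $r\le\ln d$ rounds has*

$$B\ge c\,\frac{QM}{\gamma^2}\,r\left(\frac d{Q\epsilon}\right)^{1/r}.$$

**Remark II) The value of adaptation:** For $\epsilon\le1/\ln d$, the optimal one-round budget exceeds the optimal interactive budget by a factor $\Theta(d/Q)$. The per-observation compression ratio of [1] is thus, in order, the full saving that interaction can provide.

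Both theorems are immediate if $B>dM/(\gamma^2\epsilon)$. We therefore assume $1\le B\le d^C$. After silent rounds are deleted, there are at most $B_{\rm tot}$ rounds.

### B. A hard family of covariance matrices

Draw $U_1,\dots,U_K\in\mathbb R^{d\times Q}$ independently. Each has i.i.d. $N(0,1/d)$ entries, conditioned on all its singular values lying in $[1/2,2]$. For each $k$, the conditioning event has probability at least $1/2$. Set

$$R_{kk}=I,\qquad R_{kl}=\beta U_kU_l^T\quad(k\ne l),\qquad\beta=\frac{4\gamma}{K-1}.\tag{5}$$

Let $\mathcal U$ be block diagonal with blocks $U_k$. Then

$$(R-I)/\beta=\mathcal U\big((\mathbf 1\mathbf 1^T-I_K)\otimes I_Q\big)\mathcal U^T.$$

By the min-max principle, this matrix has exactly $Q$ positive eigenvalues, all in $[(K-1)/4,\,4(K-1)]$. Hence (2) holds.

The blocks of $\hat X$ satisfy

$$\hat X_k=U_kF_k,\qquad\frac1{64\sqrt K}\le\sigma_{\min}(F_k)\le\|F_k\|\le\frac{32}{\sqrt K}.\tag{6}$$

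To see this, let $\Lambda$ be the diagonal matrix of the positive eigenvalues, $\Phi_k=U_k^T\hat X_k$ and $\Phi=\sum_k\Phi_k$. The eigenvalue equation gives

$$F_k=(\Phi-\Phi_k)\Lambda^{-1},\qquad\Lambda=\Phi^T\Phi-\sum_l\Phi_l^T\Phi_l.$$

We have $\|\Phi\pm\Phi_k\|\le4\sqrt K$, which gives the upper bound. For a unit vector $e$,

$$\langle(\Phi-\Phi_k)e,(\Phi+\Phi_k)e\rangle\ge e^T\Lambda e\ge(K-1)/4,$$

which gives the lower bound.

By averaging, we fix the randomness of the protocol so that (3) holds jointly over $U=(U_1,\dots,U_K)$ and the data.

### C. A matrix-valued measure of progress

Put $\alpha=3\beta$ and $\kappa=K\alpha^2$. Since $\gamma\le1/100$, we have $4\alpha\le1$ and $16\kappa\le1/2$. We generate the data as

$$Y_k=(W_k+Z_k)/\sqrt3,\qquad W_k=V_k+Z_k'.$$

All $Z_k$ and $Z'_k$ are standard Gaussian, independent of each other and of $(U,V)$. Given $U$, the columns of $V$ are i.i.d. Gaussian with covariance (5), with $\alpha$ in place of $\beta$.

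Let $\Pi^i$ be the transcript after $i$ rounds. Each message depends only on the sender's data and the past, so

$$\mathbb 1\{\Pi^i=\pi\}=\prod_k\phi_{k,\pi}(Y_k)$$

for indicator functions $\phi_{k,\pi}$. Given $\mathcal F^i=\sigma(U,W,\Pi^i)$, the $Z_k$ are therefore independent. The conditional density of $Z_k$ is

$$f_k^i=e^{\ell_k^i}\phi_{k,\Pi^i},\qquad\ell_k^i=-\ln\mathbb E_{Z_k}\phi_{k,\pi}(Y_k)\Big|_{\pi=\Pi^i},$$

and it depends only on $(W_k,\Pi^i)$. Write $J_k^i=J(f_k^i)$ and $A_k^i=A(f_k^i)$.

If $b_k(\pi)$ counts the bits of node $k$ in $\pi$, then

$$\operatorname{tr}J_k^i\le2\ell_k^i,\qquad\mathbb E\big[e^{\ell_k^i}\,2^{-b_k(\Pi^i)}\big]\le1.\tag{7}$$

The first bound is (J1). For the second, condition on everything except $Z_k$. The expectation is then at most $\sum_\pi2^{-b_k(\pi)}\prod_{l\ne k}\phi_{l,\pi}(Y_l)$. This sum equals 1, being the total probability of all transcripts when node $k$ sends fair coin flips.

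We measure progress by the $Q\times Q$ matrices

$$\Theta^i=\alpha^2\Big(\sum_kU_k^TJ_k^iU_k+\bar A^i(\bar A^i)^T\Big),\qquad\bar A^i=\sum_kU_k^TA_k^i,\qquad\Omega^i=\lambda I+\Theta^i.$$

Here $\lambda=C_2(Q\ln d+\kappa B/d)$ for a sufficiently large constant $C_2$. Note that $\Theta^0=0$.

Each $f_k^i$ is a martingale in $i$, and the increments for different $k$ are independent given $\mathcal F^i$. It follows that

$$\mathbb E[\Theta^{i+1}-\Theta^i\mid\mathcal F^i]=\alpha^2\sum_kU_k^T\,\Xi_k^i\,U_k,\tag{8}$$

where

$$\Xi_k^i=\mathbb E\big[J_k^{i+1}-J_k^i+(A_k^{i+1}-A_k^i)(A_k^{i+1}-A_k^i)^T\mid W_k,\Pi^i\big].$$

By (J3), $\Xi_k^i\succeq0$. Let $r$ be the last round. Telescoping, followed by (J2), (7) and Jensen's inequality, gives

$$\sum_{i,k}\mathbb E\operatorname{tr}\Xi_k^i\le4\sum_k\mathbb E\ell_k^r\le3B_{\rm tot},\qquad\text{and hence}\qquad\mathbb E\operatorname{tr}\Theta^i\le12\alpha^2B_{\rm tot}.\tag{9}$$

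### D. What a node can know

The first lemma compares two ways of correlating one node with all the others. It says that the two cannot both make a product event much less likely.

**Lemma IV.3.** *Let $f_1,\dots,f_K$ be bounded densities as in Section II-B, with matrices $J_k,A_k$. Fix $q$ and vectors $x,w_k\in\mathbb R^d$ $(k\ne q)$. Put $|w|^2=\sum_{k\ne q}|w_k|^2$ and assume $|x|^2|w|^2\le1/2$.*

*Let $G_1,\dots,G_K$ be jointly Gaussian standard matrices whose stacked columns are i.i.d. Suppose that corresponding columns of $G_q$ and $G_k$ have cross-covariance $\pm xw_k^T$, and that the $G_k$, $k\ne q$, are mutually independent. Then $\mathcal L_\pm=\mathbb E\prod_kf_k(G_k)$ satisfy $\sqrt{\mathcal L_+\mathcal L_-}\ge e^{-\mathcal C}$, where*

$$\mathcal C=2|w|^2\,x^TJ_qx+|x|^2\Big(2\sum_{k\ne q}w_k^TJ_kw_k+\Big|\sum_{k\ne q}A_k^Tw_k\Big|^2\Big).$$

*Proof:* See Appendix VI-B. ∎

We apply this lemma with a random direction $x$, so that the bits of node $q$ itself are discounted by a factor $d$. The result is that node $q$ knows little about $U_qe$ unless $e^T\Omega^ie$ is large.

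**Lemma IV.4.** *Fix $q$, $i$, a unit vector $e\in\mathbb R^Q$ and $h\in(0,1]$. Let $O$ take at most $\exp(m)$ values and be computed from $(W_q,Z_q,\Pi^i)$ and independent randomness. Let $\xi\sim N(0,I_d/d)$, and let the sets $\mathcal S_o\subset\mathbb R^d$ satisfy*

$$\Pr\big(\sqrt{1-h^2}\,u_0+h\xi\in\mathcal S_o\big)\le p\qquad\text{for all }o\text{ and all }u_0\in\mathbb R^d.$$

*Then, for every $\theta>0$,*

$$\Pr\big(U_qe\in\mathcal S_O,\ e^T\Theta^ie\le\theta\big)\le4\sqrt p\,\exp\left(8h^2\Big(\theta+\frac{2\kappa(B+m+d)}d\Big)\right)+\exp(-d).\tag{10}$$

*Proof:* See Appendix VI-C. ∎

The tails in (10) are small enough for a union bound over all directions $e$. This gives the two matrix statements that we need.

**Lemma IV.5.** *Let $\eta=(dKB)^{-10}$.*

*(a) If a unit vector $v\in\mathbb R^d$ is computed from $(W_q,Z_q,\Pi^i)$ and independent randomness, then $v^TU_q(\Omega^i)^{-1}U_q^Tv\le C/d$ with probability at least $1-\eta$.*

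*(b) With probability at least $c$, the final matrix $\Omega^r$ has at least $\lceil cQ\rceil$ eigenvalues of size at least $cd/\epsilon$.*

*Proof:* See Appendix VI-D. ∎

### E. Proofs of Theorems IV.1 and IV.2

Normalize the budgets as

$$b=\frac{\gamma^2B}{QM},\qquad\bar b=\frac{\gamma^2B_{\rm tot}}{KQM},\qquad\text{so that}\qquad\frac bK\le\bar b\le b.$$

Then $\lambda\le CQ(\ln d+b)$ and $\alpha^2B_{\rm tot}/d\le CQ\bar b$. We first prove that

$$\sum_i\mathbb E\operatorname{tr}\big[(\Omega^i)^{-1}(\Omega^{i+1}-\Omega^i)\big]\le CQ\bar b.\tag{11}$$

Fix $k,i$ and put $\omega=\operatorname{tr}\Xi_k^i$. Draw a unit eigenvector $v$ of $\Xi_k^i$ with probability proportional to its eigenvalue, and choose $v$ arbitrarily if $\omega=0$. By (8), the pair $(k,i)$ contributes

$$\alpha^2\,\mathbb E\big[\omega\,v^TU_k(\Omega^i)^{-1}U_k^Tv\big]$$

to (11). The quadratic form is always at most 4. By Lemma IV.5(a), it is at most $C/d$ except with probability $\eta$.

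Moreover, $\omega\le4\,\mathbb E[\ell_k^{i+1}\mid W_k,\Pi^i]$, so (7) gives $(\mathbb E\omega^2)^{1/2}\le4(B+2)$. By the Cauchy–Schwarz inequality, the contribution is at most

$$\alpha^2\big(C\,\mathbb E\omega/d+16(B+2)\sqrt\eta\big).$$

Summing over at most $K^2B$ pairs and using (9) proves (11).

*Proof of Theorem IV.1:* Suppose first that $b\le\sqrt d/\epsilon$. Then $\lambda\le Cd^{5/6}/\epsilon$. We always have $\ln\det(\Omega^r/\lambda)\ge0$. Lemma IV.5(b), the concavity of $\ln\det$ and (11) therefore give

$$cQ\ln d\le\mathbb E\ln\det(\Omega^r/\lambda)\le CQ\bar b.$$

Since $\lambda=o(d/\epsilon)$, the same lemma and (9) also give

$$cQd/\epsilon\le\mathbb E\operatorname{tr}\Theta^r\le CQd\,\bar b.$$

Hence $b\ge\bar b\ge c(\ln d+1/\epsilon)$, which proves both claims in this case.

If $b>\sqrt d/\epsilon$, the bound on $B$ is immediate. If also $K\le d^{1/3}$, then $\bar b\ge b/K\ge d^{1/6}/\epsilon$, which gives the bound on $B_{\rm tot}$. ∎

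*Proof of Theorem IV.2:* Let $Q'=\lceil cQ\rceil$ be as in Lemma IV.5(b), and let $\mu_i$ be the geometric mean of the $Q'$ largest eigenvalues of $\Omega^i$. Put $\chi_i=\operatorname{tr}[(\Omega^{i-1})^{-1}\Omega^i]$. The product of the $Q'$ largest singular values is submultiplicative. With the AM–GM inequality, this gives

$$\mu_1\le\operatorname{tr}\Omega^1/Q',\qquad\mu_i\le\mu_{i-1}\,\chi_i/Q'.$$

The matrix $\Xi_k^0$ depends only on $W_k$, which is independent of $U$. By rotation invariance, $\mathbb E[U_kU_k^T]\preceq(4Q/d)I$. Thus (8) and (9) give $\mathbb E\operatorname{tr}\Theta^1\le CQ^2b$.

Theorem IV.1 gives $b\ge c\ln d\ge cr$. Consequently $\mathbb E\operatorname{tr}\Omega^1\le CQ^2b$, and by (11),

$$\sum_{i\ge2}\mathbb E\chi_i\le Qr+CQb\le CQb.$$

By Markov's inequality, there is an outcome in the event of Lemma IV.5(b) at which both bounds hold without the expectations, with a larger $C$. At this outcome, the AM–GM inequality gives

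$$\frac{cd}\epsilon\le\mu_r\le CQb\left(\frac{Cb}{r-1}\right)^{r-1}\le Q\left(\frac{C'b}r\right)^r,$$

where the factor with exponent $r-1$ is 1 if $r=1$. Taking $r$-th roots completes the proof. ∎

**Remark III) Smallest eigenvalues:** All three theorems also hold for the eigenvectors of the $Q$ smallest eigenvalues, with the gap in (2) moved accordingly. For the upper bound, iterate with $3I-R$ in place of $I+R$. For the lower bounds, change the signs of $\beta$ and $\alpha$. The covariance matrices remain positive definite because $4|\alpha|(K-1)<1$.

## V. Conclusions

Under Assumption A, we have determined the order of the broadcast budget needed to estimate $Q$ covariance eigenvectors in a network of $K$ nodes. Adaptive linear fusion attains it, and one-round protocols cannot improve on quantized raw data by more than a constant factor.

Three questions remain open here. We have not shown that Theorem IV.2 is tight for intermediate $r$, or that the factor $\ln K$ on trees is necessary. We have also not determined the total traffic when $K>d^{1/3}$ and individual nodes may exceed the budget in Theorem IV.1.

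## VI. Appendix

### A. Proof of Theorem III.1

*Proof outline:* We bound the noise in one iteration, then follow the tangent of the angle to $\hat X$ through one run of the routine. We then connect the two stages. Bernstein's inequality, net arguments, Gaussian singular value bounds and the Davis–Kahan theorem are used in their standard forms [16].

*Part 1: one iteration.* Suppose that $\tilde X$ has singular values in $[1/2,4]$. Then $\|D_k-\tilde X_k^T\tilde X_k\|\le1/(100K)$ and $D\succeq0.24I$. It follows that $\|X^TX-I\|\le1/24$ and $\sum_ks_{kj}^2=2$. Also, $s_{kj}$ is at least the norm of column $j$ of $X_k$.

Step 3 produces $HX+E$, where $H=I+R$. Given the data, the rounding errors are independent, centered and bounded by the $s_{kj}$. Thus $\bar z$ is a sub-Gaussian vector with norm $O(1)$. Given the past, $x^TEx'$ is therefore an average of $N_i$ i.i.d. centered variables with sub-exponential norm at most $C|x||x'|$. Bernstein's inequality and a net give

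$$\|E\|\le C\sqrt{M/N_i}\le1/4\tag{12}$$

except with probability $2\exp(-M)$. Since $I\preceq H\preceq3I$, the new $\tilde X$ again has singular values in $[1/2,4]$.

Each rounded entry costs at most $3+|z_{kj}|/s_{kj}$ bits, which is sub-Gaussian with norm $O(1)$. An overflow therefore has probability at most $KL\exp(-N_i)$. The matrix $D_k$ costs $CL^2\ln M\le CLN_i$ bits. There are at most $Cg^{-1}\ln M$ iterations, so these exceptional events have total probability $o(1)$.

*Part 2: one run.* We claim the following. If the input range contains the range of $\hat X+\hat X_\perp T_0$ with $\|T_0\|\le\tau_0$, then, with probability at least $0.98$, the range in every iteration $i$ contains that of some $\hat X+\hat X_\perp T_i$ with $\|T_i\|\le2\tau_i$.

In proving this, we set all increments to zero after the first violation of this bound or the first exceptional event.

Write $\hat X+\hat X_\perp T_i=X\Psi_i$, so that $\|\Psi_i\|\le C(1+\tau_i)$. Let $H_1=\hat X^TH\hat X$ and $H_2=\hat X_\perp^TH\hat X_\perp$. By (2), the map $\mathcal H(T)=H_2TH_1^{-1}$ contracts every Schatten norm by a factor $1-g$. Define

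$$\Upsilon_i=\hat X_\perp^TE\Psi_iH_1^{-1},\qquad\Delta_i=\hat X^TE\Psi_iH_1^{-1}.$$

The range of $(HX+E)\Psi_i$ corresponds to

$$T_{i+1}=(\mathcal H(T_i)+\Upsilon_i)(I+\Delta_i)^{-1}=\mathcal H(T_i)+\Upsilon_i-\mathcal H(T_i)\Delta_i+\mathcal R_i,\tag{13}$$

where $\mathcal R_i=-(\Upsilon_i-\mathcal H(T_i)\Delta_i)(I+\Delta_i)^{-1}\Delta_i$.

From (4),

$$\frac{(1+\tau_i)^2M}{N_i}\le\frac{2g\tau_i^2}{C_0},\qquad\zeta_i:=\frac{(1+\tau_i)^2Q\ln M}{N_i}\le\frac{2g}{C_0}\left(\frac{Q\ln M}M+\frac{\tau_i}{\tau_0}\right).\tag{14}$$

In particular, $\sum_i\zeta_i\le C/C_0$. Bernstein's inequality on $Q$-dimensional nets gives $\mathbb E[\|\Delta_i\|^2\mid\text{past}]\le C\zeta_i/\ln M$. It also gives $\|\Delta_i\|^2\le C\zeta_i\le1/4$ for all $i$, with probability $1-o(1)$.

Now unroll (13). The initial term has norm at most $\tau_i$. We show that each of the three accumulated perturbations has norm at most $\tau_i/3$ when $C_0$ is large.

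- **The terms $\mathcal R_j$.** By (12) and (14), $\|\mathcal R_j\|\le Cg\tau_j/C_0$. Their propagated sum has norm at most $\sum_{j<i}(1-g)^{i-1-j}Cg\tau_j/C_0\le C\tau_i/C_0$.

- **The terms $\Upsilon_j$.** Fix $i$ and test $\sum_{j<i}\mathcal H^{i-1-j}(\Upsilon_j)$ on two unit vectors. The result is a sum of martingale differences, one per observation. Those from batch $j$ have sub-exponential norm at most $C(1-g)^{i-1-j}(1+\tau_j)/N_j$. By (4) and (14), these bounds are at most $C\tau_i/(C_0M)$, and their squares sum to at most $C\tau_i^2/(C_0M)$. By the martingale form of Bernstein's inequality, the sum exceeds $\tau_i/6$ with probability at most $2\exp(-cC_0M)$. A union bound over two $1/4$-nets and over $i$ gives the required bound.

- **The terms $\mathcal H(T_j)\Delta_j$.** Their propagated sum satisfies $T'_{i+1}=\mathcal H(T'_i)+\mathcal H(T_i)\Delta_i$ with $T'_0=0$. For the Schatten $p$-norm with $p\ge2$, a fixed matrix $T$ and a centered random matrix $\Delta$, we have [17]
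 $$\mathbb E\|T+\Delta\|_p^2\le\|T\|_p^2+(p-1)\,\mathbb E\|\Delta\|_p^2.$$
 Take $p=\ln M$, so that $\|\cdot\|\le\|\cdot\|_p\le3\|\cdot\|$. Then $\|T_i'\|_p^2/\tau_i^2+C\sum_{j\ge i}\zeta_j$ is a nonnegative supermartingale with initial value at most $C/C_0$. It stays below $1/9$ with probability at least $0.99$.

This proves the claim.

*Part 3: the two stages.* With probability at least $0.99$, the initial matrix of Stage 1 has singular values in $[1/2,3]$ and satisfies $\sigma_{\min}(\hat X^T\tilde X)\ge\sqrt{Q/M}$. Then $T_0=\hat X_\perp^T\tilde X(\hat X^T\tilde X)^+$ has norm at most $3\sqrt{M/Q}$. By Part 2, the stage ends with $\|T_i\|\le1$, and hence $\sigma_{\min}(\hat X^TX)\ge1/2$.

The input range of Stage 2 is distributed as the range of $XG$, with $G\in\mathbb R^{36Q\times Q}$ standard Gaussian. A standard Gaussian $Q\times Q$ matrix $G'$ satisfies $\Pr(\|G'^{-1}\|>t\sqrt Q)\le2.35/t$ [18]. Therefore $T_0=\hat X_\perp^TXG(\hat X^TXG)^{-1}$ has norm at most $C_1Q$ with probability at least $0.99$. By Part 2, Stage 2 ends with $\|T_i\|\le\sqrt\epsilon$. The failure probabilities sum to less than $1/4$, so (3) holds.

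In both stages $Q\tau_0^2\le CM$, because $Q^3\le d$. Summing (4) gives $\sum_iN_i\le CM\gamma^{-2}(\ln M+1/\epsilon)$. Since $\ln M\le C\ln d$, the stated costs follow.

*Part 4: one round.* Each node broadcasts two independent unbiased integer roundings $y',y''$ of $N=\lceil CM/(\gamma^2\epsilon)\rceil$ raw observations. As in Part 1, this fits in $CdN$ bits with probability $1-o(1)$. The matrix

$$\tilde R=\frac1{2N}\sum_t\big(y'[t]\,y''[t]^T+y''[t]\,y'[t]^T\big)$$

is unbiased for $R$. As in (12), $\|\tilde R-R\|\le C\sqrt{M/N}\le\gamma\sqrt\epsilon/4$ with probability $1-o(1)$. By the Davis–Kahan theorem, the principal eigenvectors of $\tilde R$ satisfy (3). ∎

### B. Proof of Lemma IV.3

*Proof outline:* We apply the couplings of (J2) separately to correlated Gaussians, and use the result as a trial law in the Gibbs variational principle. The first-order terms cancel when the two signs are averaged.

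*Proof:* Fix a sign. View $G=(G_1,\dots,G_K)$ as one vector with covariance $\Gamma$, and let $\varrho$ be the density of $N(0,\Gamma)$ with respect to $N(0,I)$. Given $G$, draw the $S_k$ independently, each from its conditional law given $G_k$ in (J2). Let $\mu$ be the law of $Z=G+S$. Its marginals $\mu_k$ have densities $f_k$.

The Gibbs variational principle gives

$$\ln\mathcal L_\pm\ge\mathbb E\sum_k\ln f_k(Z_k)-\mathrm{KL}\big(\mu\,\|\,N(0,\Gamma)\big)=\mathbb E\ln\varrho(Z)-\mathrm{KL}\Big(\mu\,\Big\|\bigotimes_k\mu_k\Big).$$

The same product kernel maps $N(0,\Gamma)$ to $\mu$ and $N(0,I)$ to $\bigotimes_k\mu_k$. By data processing, the last divergence is at most $\mathbb E\ln\varrho(G)$. Up to a constant, $\ln\varrho(z)=\frac12z^T(I-\Gamma^{-1})z$. Therefore

$$\ln\mathcal L_\pm\ge\mathbb E[S^T(I-\Gamma^{-1})G]+\tfrac12\mathbb E[S^T(I-\Gamma^{-1})S].$$

The first term vanishes. Indeed, block $k$ of $(I-\Gamma^{-1})G$ has cross-covariance $(\Gamma-I)_{kk}=0$ with $G_k$, so it is independent of $(G_k,S_k)$.

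Put $s_q=S_q^Tx$, $s_k=S_k^Tw_k$, $\bar s=\sum_{k\ne q}s_k$ and $\rho=|x||w|$. Inverting a $2\times2$ matrix gives

$$\ln\mathcal L_\pm\ge\frac{\pm2\,\mathbb E_\pm\langle s_q,\bar s\rangle-|w|^2\,\mathbb E|s_q|^2-|x|^2\,\mathbb E|\bar s|^2}{2(1-\rho^2)}.\tag{15}$$

The laws of $s_q$ and of $\bar s$ do not depend on the sign.

Gebelein's inequality [19] states that the correlation of two functions of jointly Gaussian vectors is at most their largest canonical correlation in absolute value. For $G_q$ and $G_k$, that correlation is $|x||w_k|$. Applying the inequality to the entries of $\mathbb E[s_q\mid G_q]$ and $\mathbb E[s_k\mid G_k]$ gives

$$\big|\mathbb E_\pm\langle s_q,s_k\rangle-\langle\mathbb Es_q,\mathbb Es_k\rangle\big|\le\tfrac12\big(|w_k|^2\,\mathbb E|s_q|^2+|x|^2\,\mathbb E|s_k|^2\big).$$

When (15) is averaged over the two signs, the products of means cancel. By independence, $\mathbb E|\bar s|^2\le|\mathbb E\bar s|^2+\sum_{k\ne q}\mathbb E|s_k|^2$. Using (J2) and $2(1-\rho^2)\ge1$, we obtain $\frac12(\ln\mathcal L_++\ln\mathcal L_-)\ge-\mathcal C$. ∎

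### C. Proof of Lemma IV.4

*Proof outline:* Lemma IV.3 compares the true vector $u=U_qe$ with the two vectors $u\pm h\delta$. For Gaussian $u$ and $\delta$ these two vectors are conditionally independent, so the Cauchy–Schwarz inequality separates them from the event $u\in\mathcal S_o$.

*Proof:* Fix $U_k$ for $k\ne q$, and fix $U_q(I-ee^T)$. The law of $(W_q,(Y_k)_{k\ne q})$ is then Gaussian, with a covariance that is affine in $u=U_qe$. Let $P_{\pi,o}(u)$ be the probability that $(\Pi^i,O)=(\pi,o)$ under this law. Define it in this way whenever the covariance is positive semidefinite, and set it to zero otherwise. Thus $\sum_{\pi,o}P_{\pi,o}(u)\le1$ for every $u\in\mathbb R^d$.

Let $U$ lie in the support of the prior, and condition on $\mathcal G=(V_q,(W_k)_{k\ne q})$. The matrices $Z_q'$ and $Z_k$, $k\ne q$, remain independent and standard Gaussian. After $Z_q$ and the extra randomness are integrated out, the probability of $(\pi,o)$ is a product of $[0,1]$-valued functions of these $K$ matrices.

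Normalize these functions to densities. For $k\ne q$, this gives $f_k^i$. Let $J'$ be the information matrix of the density obtained for $Z_q'$. The argument for (7), with an extra factor $\exp(m)$ for the values of $O$, gives

$$\Pr\big(\operatorname{tr}J'>2(B+m+d)\big)\le\exp(-d).\tag{16}$$

Take $\delta\in\mathbb R^d$ with $|\delta|\le2$. Apply Lemma IV.3 with $x=h\alpha\delta$ and $w_k=U_ke$, which is allowed because $|x|^2|w|^2\le16\kappa\le1/2$. Correlating $Z_q'$ with the $Z_k$ in this way changes the cross-covariance of $W_q$ and $\sqrt3\,Y_k$ to $\alpha(U_q\pm h\delta e^T)U_k^T$. It leaves the other covariances of $(W_q,(Y_k)_{k\ne q})$ unchanged. Hence

$$P_{\pi,o}(u\pm h\delta)=\mathbb E_{\mathcal G}\big[\Pr(\pi,o\mid\mathcal G)\,\mathcal L_\pm\big].$$

The Cauchy–Schwarz inequality and Lemma IV.3 now give

$$\mathbb E\big[\mathbb 1\{\Pi^i=\pi,O=o\}\exp(-\mathcal C)\mid U\big]\le\sqrt{P_{\pi,o}(u+h\delta)\,P_{\pi,o}(u-h\delta)}.\tag{17}$$

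By (J2),

$$\Big|\sum_{k\ne q}(A_k^i)^TU_ke\Big|^2\le2|(\bar A^i)^Te|^2+2\,e^TU_q^TJ_q^iU_qe.$$

It follows that

$$\mathcal C\le8h^2\big(e^T\Theta^ie+\kappa\,\delta^TJ'\delta\big).$$

Multiply (17) by $\mathbb 1\{u\in\mathcal S_o\}\mathbb 1\{|\delta|\le2\}$. Integrate over the prior and over an independent $\delta\sim N(0,I/d)$, and sum over $(\pi,o)$. We bound the two sides in turn.

*Right-hand side.* Drop the restriction on $\delta$, and remove the conditioning on $U_q$ at the cost of a factor 2. Then $u$ is independent of $U_q(I-ee^T)$, and we can write $u=\sqrt{1-h^2}\,u_0+h\xi$ with independent $u_0,\xi\sim N(0,I/d)$. Given $u_0$, the vectors $u+h\delta$ and $u-h\delta$ are independent and identically distributed. By the Cauchy–Schwarz inequality,

$$\mathbb E_{\xi,\delta}\Big[\mathbb 1\{u\in\mathcal S_o\}\sqrt{P_{\pi,o}(u+h\delta)P_{\pi,o}(u-h\delta)}\Big]\le\sqrt p\;\mathbb E_{\xi,\delta}P_{\pi,o}(u+h\delta).$$

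After summation, the right-hand side is therefore at most $2\sqrt p$.

*Left-hand side.* The vector $\delta$ is independent of $(U,O,\Theta^i,J')$. We have $\Pr(|\delta|\le2)\ge3/4$ and $\mathbb E[\delta\delta^T\mid|\delta|\le2]\preceq I/d$. Jensen's inequality in $\delta$ then yields

$$\mathbb E\Big[\mathbb 1\{U_qe\in\mathcal S_O\}\exp\big(-8h^2(e^T\Theta^ie+\kappa\operatorname{tr}J'/d)\big)\Big]\le4\sqrt p.$$

Together with (16), this proves (10). ∎

### D. Proof of Lemma IV.5

*Proof outline:* We apply Lemma IV.4 on a fine net of directions $e$. Part (a) uses $h=1$. Part (b) uses $h^2$ of order $\epsilon$ when $\epsilon$ is small, and follows from part (a) otherwise.

*Proof:* By (9) and Markov's inequality, $\|\Theta^i\|\le d^{C_3}$ except with probability $\eta/2$, for some constant $C_3\ge1$. We work on this event. Fix a net $\mathcal N$ of the unit sphere of $\mathbb R^Q$ with mesh $d^{-C_3/2}$ and $\ln|\mathcal N|\le CQ\ln d$. A unit vector $e$ and its nearest net point $e'$ satisfy

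$$|e-e'|\le d^{-1/2},\qquad\Big|\sqrt{e^T\Theta^ie}-\sqrt{e'^T\Theta^ie'}\Big|\le1.\tag{18}$$

Below we always have $m\le CQd\ln d$. For large $C_2$, the term $2\kappa(B+m+d)/d$ in (10) is then at most $\lambda/2$.

*Part (a).* Let $O$ be the nearest point to $v$ in a $1/d$-net of the unit sphere of $\mathbb R^d$. For $\theta\ge\lambda$, take $h=1$ and

$$\mathcal S_o=\{u:d(o^Tu)^2\ge64\theta\}.$$

We may take $p=2\exp(-32\theta)$, and the right-hand side of (10) is at most $6\exp(-4\lambda)+\exp(-d)$.

Take a union bound over $e'\in\mathcal N$ and over the values $\theta=2^j\lambda\le d$, $j\ge0$. For large $C_2$, its total is at most $\eta/2$. Values $\theta>d$ need no bound, because $d(O^TU_qe')^2\le4d$. Outside the exceptional event,

$$d(O^TU_qe')^2\le128(\lambda+e'^T\Theta^ie')\qquad\text{for all }e'\in\mathcal N.$$

By (18) and $|v-O|\le1/d$, it follows that $d(v^TU_qe)^2\le C\,e^T\Omega^ie$ for all $e\in\mathbb R^Q$. Taking $e=(\Omega^i)^{-1}U_q^Tv$ proves (a).

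*Part (b).* Let $P_k$ project onto a $Q$-dimensional space containing the range of $X_k$. The range of $X$ lies in the direct sum of these spaces. On the success event of (3), we therefore have

$$\sum_k\|(I-P_k)\hat X_k\|_F^2\le Q\epsilon.\tag{19}$$

*Case $\epsilon\le2^{-24}$.* By (6) and (19), $\sum_k\|(I-P_k)U_k\|_F^2\le2^{12}KQ\epsilon$. On success, at least two thirds of the nodes thus satisfy $\|(I-P_k)U_k\|_F^2\le3\cdot2^{12}Q\epsilon$. Hence some fixed node $q$ satisfies this with probability at least $1/2$.

Round $P_q$ to a rank-$Q$ projector $O$ with $\|O-P_q\|\le\sqrt\epsilon$. This requires $m\le CQd\ln d$. On the event just described, $\|(I-O)U_q\|_F^2\le2^{14}Q\epsilon$. So there is a subspace $\mathcal V\subset\mathbb R^Q$ of dimension at least $Q/2$ whose unit vectors satisfy $|(I-O)U_qe|^2\le2^{15}\epsilon$. By (18), their nearest net points $e'$ satisfy $U_qe'\in\mathcal S_O$, where

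$$\mathcal S_o=\{u:|(I-o)u|^2\le2^{17}\epsilon\}.$$

Take $h^2=2^{24}\epsilon$ and $\theta=d/(64h^2)$. If $\lambda>\theta$, the claim is immediate, so assume $\lambda\le\theta$. A shifted ball has no more Gaussian mass than a centered one. We may therefore take

$$p=\Pr(\chi^2_{d-Q}\le d/128)\le\exp(-d).$$

The right-hand side of (10) is then at most $5\exp(-d/4)$. A union bound shows that, except with probability $o(1)$, every $e'\in\mathcal N$ with $U_qe'\in\mathcal S_O$ has $e'^T\Theta^re'>\theta$.

By (18), $e^T\Theta^re\ge\theta/4$ for all unit $e\in\mathcal V$, with probability at least $1/3$. The min-max principle proves (b) in this case.

*Case $2^{-24}<\epsilon\le1/2$.* By (19), $\sum_k\|P_k\hat X_k\|_F^2\ge Q/2$ on success. By (6), $\sum_k\|P_kU_k\|_F^2\ge cKQ$. Each summand is at most $4Q$. Hence there is a fixed $q$ such that, with probability at least $c$, the matrix $\Sigma=U_q^TP_qU_q\preceq4I$ has trace at least $c_1Q$.

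Applying (a) to an orthonormal basis of the range of $P_q$ gives $\operatorname{tr}[\Sigma(\Omega^r)^{-1}]\le CQ/d$, except with probability $Q\eta$. Let $P$ project onto the eigenvectors of $\Omega^r$ with eigenvalue below $c_2d$. For a small enough constant $c_2$,

$$\operatorname{tr}(\Sigma P)\le c_2d\,\operatorname{tr}[\Sigma(\Omega^r)^{-1}]\le c_1Q/2.$$

Thus $4\operatorname{rank}(I-P)\ge\operatorname{tr}(\Sigma(I-P))\ge c_1Q/2$. Since $\epsilon$ is bounded below in this case, (b) follows. ∎
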